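\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\rf}{\mathrm{ref}}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\NF}{\mathcal N_{\mathcal F}}
\newcommand{\NB}{\mathcal N_{\mathcal B}}
\newcommand{\dF}{d_{\mathcal F}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
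\newtheorem{remark}[theorem]{Remark}

\title{A Short Regret Analysis of Offline-to-Online Value Adaptation\\
with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regret of O2O-LSVI, the algorithm of Li and Zhang (2026) for
adapting a pretrained $Q$-function online under general function approximation.
We give a short, self-contained proof of their main theorem, for the same
algorithm and under the same assumptions. The original proof sorts the visits at
each stage into classes and bounds the size of each class. We instead bound the
suboptimality of each episode, deterministically, in terms of the second moment
of its exploration bonuses. One martingale inequality then sums these second
moments. The argument gives explicit constants, bounds the number of suboptimal
episodes, and extends to misspecified references.
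\end{abstract}

\section{Introduction}

Online interaction is often the most expensive part of reinforcement learning
(RL). A common way to save on it is to train a $Q$-function offline and fine-tune
it in the target environment \citep{nakamoto2023}. The pretrained function may
be right in some places and wrong in others, and the learner is not told which.

\citet{li2026} recently gave a guarantee for this problem. Suppose that every
error of the pretrained function is either zero or at least $\beta$ in size, and
that at each stage every policy meets an error with probability at most $\rho$.
Their algorithm, \textsc{O2O-LSVI}, keeps a confidence interval for each optimal
action value. It adopts the pretrained value when the whole interval lies within
$\beta/2$ of that value. Up to horizon, complexity and logarithmic factors, their
main theorem (Theorem~6.2 there) bounds the regret over $K$ episodes by
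$\min\{1/\beta+\sqrt{\rho K},\sqrt K\}$.

Their proof, the only one we know of, works by counting. At every stage it
collects the episodes with a wide interval, and the episodes with a narrow
interval that fails the test. The first set is bounded by concentration along
trajectory suffixes and a quadratic inequality for its size. The second set
needs another concentration argument. The bonuses are then summed over both
sets, and a third concentration argument turns the result into a regret bound.
This leads to the question:
\begin{center}
\textit{Can the benefit of a pretrained value function be seen within a single
episode, without counting?}
\end{center}

We show that it can. Where the pretrained value is correct, the test can fail
only if the width $w$ of the interval exceeds $\beta/2$, so the indicator of
failure is at most $2w/\beta$. Unlike the indicator, this bound is linear in $w$.
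Up to a constant, $w$ is at most the conditional expectation of the remaining
bonuses. By the tower property, the cost of these failures is therefore a
quadratic form in the bonuses. Squared bonuses are exactly what the generalized
eluder dimension controls. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove a one-episode inequality (Lemma~\ref{lem:episode}). When the
regression estimates are accurate, the policy of episode $k$ has suboptimality at
most $\min\{4U_k/\beta+\sqrt{\rho U_k},\sqrt{U_k}\}$, where $U_k$ is $H$ times
the expected sum of its squared truncated bonuses.
\item We deduce the regret theorem of \citet{li2026} at full strength and with
explicit constants (Theorem~\ref{thm:main}). Apart from the regression bound,
the proof applies one martingale inequality, where the original applies $2H+1$.
The only result we quote without proof is Hoeffding's lemma.
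\item From the same argument we obtain a bound on the number of episodes that
are not $\epsilon$-optimal (Corollary~\ref{cor:sample}) and the guarantee for
misspecified references (Theorem~\ref{thm:mis}).
\end{itemize}

\section{Related Works}

\noindent\textbf{Offline-to-Online RL.}
Theory is available for learners that start from a reference policy
\citep{xie2021}, from an offline dataset \citep{song2022}, or from data collected
under shifted dynamics \citep{qu2024}. The closest work is \citet{li2026}, from
which we take the model, the algorithm and the regret bounds to be proved. Our
regression lemma, optimism induction and width recursion are condensed versions
of steps in their proof, as is the approximate optimism in
Appendix~\ref{app:proof-mis}. We prove them again for completeness and claim no
novelty for them. What we replace is the route from these facts to the regret.

\medskip
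\noindent\textbf{RL with General Function Approximation.}
The eluder dimension and the accompanying least-squares confidence argument are
due to \citet{russo2013}. Optimistic least-squares value iteration was analyzed
by \citet{jin2023} for linear MDPs and by \citet{wang2020} for general classes.
The generalized eluder dimension and the bonus oracle used below come from
\citet{agarwal2023} and \citet{zhao2024}.

\medskip
\noindent\textbf{Gap-Dependent Regret.}
Inverse-gap bounds for MDPs have been proved by clipping \citep{simchowitz2019},
by counting the episodes with a large error \citep{he2021}, and by a
self-bounding analysis of random suffixes \citep{zhang2026}. The proof of
\citet{li2026} is of the counting type. Ours adapts an older device from linear
bandits \citep{dani2008,abbasi2011}: a regret $x$ that is zero or at least
$\Delta$ satisfies $x\le x^2/\Delta$. In our setting the threshold applies to the
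interval width, which depends on later stages, so products of bonuses from
different stages take the place of $x^2$. Sums of squared uncertainties also give
logarithmic regret in KL-regularized RL \citep{zhao2025}, where the square comes
from the regularizer.

\section{Preliminaries}

An episodic MDP has state space $\mathcal S$, action space $\mathcal A$, horizon
$H$, transition kernels $P_h$ and a fixed initial state $s_1$. Observed rewards
lie in $[0,1]$ and have conditional means $r_h(s,a)$. We write $z=(s,a)$,
$H_h=H-h+1$ and $\cT_hV=r_h+P_hV$. The optimal values satisfy
$Q_h^\star=\cT_hV_{h+1}^\star$, $V_h^\star=\max_aQ_h^\star(\cdot,a)$ and
$V_{H+1}^\star=0$. Let $\E^\pi$ denote expectation over a trajectory
$z_1,\dots,z_H$ of a policy $\pi$ from $s_1$, so that
$V_1^\pi(s_1)=\E^\pi\sum_hr_h(z_h)$. In episode $k$ the learner plays $\pi^k$,
visits the pairs $z_h^k=(s_h^k,a_h^k)$ and observes the rewards $R_h^k$. Its
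regret is
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\bigl[V_1^\star(s_1)-V_1^{\pi^k}(s_1)\bigr].
\]
As usual, all functions are measurable, maxima over actions are attained, and
ties are broken by a fixed rule. Inequalities between functions are pointwise.

\medskip
\noindent\textbf{Function Classes.}
For each stage $h$ the learner has a class $\cF_h$ of functions
$\mathcal S\times\mathcal A\to[0,H_h]$. As in \citet{li2026}, the ridge parameter
is $H^2$ and the covering scale is $\kappa=1/(KH)$.

\begin{definition}[Generalized eluder dimension]\label{def:eluder}
Given pairs $z_h^1,\dots,z_h^K$, put
\[
D_h^k(z)=\sup_{f,g\in\cF_h}
\frac{|f(z)-g(z)|}{\sqrt{H^2+\sum_{i<k}(f(z_h^i)-g(z_h^i))^2}} .
\]
Let $\dim_K(\cF_h)$ be the supremum of $\sum_{k\le K}\min\{H^2,D_h^k(z_h^k)^2\}$
over all such sequences, and let $\dF=H^{-1}\sum_h\dim_K(\cF_h)$.
\end{definition}

Since $D_h^k\le1$, the minimum has no effect, and every run satisfies
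\begin{equation}\label{eq:eluder}
\sum_{k=1}^K\sum_{h=1}^HD_h^k(z_h^k)^2\le H\dF .
\end{equation}

\begin{assumption}[Bonus oracle]\label{asm:oracle}
From $z_h^1,\dots,z_h^{k-1}$ an oracle computes a function $\bar D_h^k$ in a
fixed class $\cB$ with $D_h^k\le\bar D_h^k\le\sqrt C\,D_h^k$, for an absolute
constant $C$.
\end{assumption}

\begin{definition}[Covering numbers]
Before the interaction, fix finite sup-norm $\kappa$-covers
$(\cF_h)_\kappa\subseteq\cF_h$ and $\cB_\kappa\subseteq\cB$. Their sizes are
bounded by the covering numbers $\NF$ and $\NB$, respectively.
\end{definition}

\section{Value Adaptation under Separable Gaps}

This section recalls the setting and the algorithm of \citet{li2026}.

\subsection{Conditions on \texorpdfstring{$Q_\rf$}{the Reference}}

The learner is given a reference $Q_\rf=(Q_{\rf;h})_{h\le H}$, fixed before the
interaction, and a number $\beta\in(0,H]$. Let
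$J_h(z)=\mathbf 1\{Q_{\rf;h}(z)\ne Q_h^\star(z)\}$ mark the errors of the
reference.

\begin{definition}[$\beta$-separable value gaps]
The reference is \emph{$\beta$-separable} if $|Q_{\rf;h}-Q_h^\star|\ge\beta J_h$
for every $h$.
\end{definition}

\begin{assumption}[Bounded accuracy coverage]\label{asm:coverage}
The reference is $\beta$-separable, and there is $\rho\in[0,1]$ with
$\E^\pi J_h(z_h)\le\rho$ for every policy $\pi$ and stage $h$.
\end{assumption}

\subsection{The Algorithm}

Algorithm~\ref{alg:main} builds an interval $[\check Q_h^k(z),\hat Q_h^k(z)]$
from two regressions. We say that \emph{the test passes} at $z$ if
\begin{equation}\label{eq:test}
[\check Q_h^k(z),\hat Q_h^k(z)]\subseteq
[Q_{\rf;h}(z)-\beta/2,\;Q_{\rf;h}(z)+\beta/2].
\end{equation}
We write $\Pi_{[l,u]}(q)=\min\{u,\max\{l,q\}\}$ for projection onto an interval.

\begin{algorithm}[ht]
\caption{O2O-LSVI \citep{li2026}}\label{alg:main}
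\begin{algorithmic}[1]
\REQUIRE $Q_\rf$, $\beta$, $K$, the covers, and radii $\alpha_1,\dots,\alpha_K$.
\FOR{$k=1,\dots,K$}
\STATE $V_{H+1}^k=\check V_{H+1}^k=0$
\FOR{$h=H,\dots,1$}
\STATE $\hat f_h^k=\argmin_{f\in(\cF_h)_\kappa}
  \sum_{i<k}(f(z_h^i)-R_h^i-V_{h+1}^k(s_{h+1}^i))^2$
\STATE $\check f_h^k=\argmin_{f\in(\cF_h)_\kappa}
  \sum_{i<k}(f(z_h^i)-R_h^i-\check V_{h+1}^k(s_{h+1}^i))^2$
\STATE $b_h^k=\alpha_k(\bar D_{h,\kappa}^k+\kappa)$, where
  $\bar D_{h,\kappa}^k\in\cB_\kappa$ and
  $\|\bar D_{h,\kappa}^k-\bar D_h^k\|_\infty\le\kappa$
\STATE $\check Q_h^k=\Pi_{[0,H_h]}(\check f_h^k-b_h^k)$,\quad
  $\hat Q_h^k=\max\{\check Q_h^k,\Pi_{[0,H_h]}(\hat f_h^k+b_h^k)\}$
\STATE $Q_h^k=\Pi_{[\check Q_h^k,\hat Q_h^k]}(Q_{\rf;h})$ where \eqref{eq:test}
  holds, and $Q_h^k=\hat Q_h^k$ elsewhere
\STATE $V_h^k=\max_aQ_h^k(\cdot,a)$,\quad
  $\check V_h^k=\max_a\check Q_h^k(\cdot,a)$
\ENDFOR
\STATE Play one episode with $\pi_h^k(s)=\argmax_aQ_h^k(s,a)$.
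\ENDFOR
\STATE Output $\bar\pi$, which draws one of $\pi^1,\dots,\pi^K$ uniformly and
  follows it for a whole episode.
\end{algorithmic}
\end{algorithm}

By construction, every run satisfies
\begin{gather}
0\le\check Q_h^k\le Q_h^k\le\hat Q_h^k\le H_h,\qquad
0\le\check V_h^k\le V_h^k\le H_h,\label{eq:order}\\
\alpha_kD_h^k\le b_h^k\le\alpha_k\bigl(\sqrt C\,D_h^k+2\kappa\bigr).
\label{eq:bonus}
\end{gather}

\section{Theoretical Analysis}

The last hypothesis of \citet{li2026} is that the classes contain all Bellman
backups.

\begin{assumption}[Bellman completeness]\label{asm:complete}
$\cT_hV\in\cF_h$ for every $h$ and every $V:\mathcal S\to[0,H-h]$.
\end{assumption}

\subsection{Well-Specified References}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:oracle}, \ref{asm:coverage} and~\ref{asm:complete} hold.
For $\delta\in(0,\frac15)$ and any constant $c_\alpha\ge2$, set
\[
L_k=\log\frac{8Hk^2\NF^3\NB}{\delta},\qquad
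\alpha_k=c_\alpha H\sqrt{L_k},\qquad
\Gamma=(16C\dF+65)H^2\alpha_K^2 .
\]
With probability at least $1-2\delta$, Algorithm~\ref{alg:main} satisfies
\[
\mathrm{Regret}(K)\le
\min\Bigl\{\frac{4\Gamma}{\beta}+\sqrt{\rho K\Gamma},\ \sqrt{K\Gamma}\Bigr\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. It also gives the sample complexity in
Corollary~6.3 of \citet{li2026}, together with a statement about the individual
policies.

\begin{corollary}\label{cor:sample}
In the setting of Theorem~\ref{thm:main}, put
$N_\epsilon=\Gamma\min\{8/(\beta\epsilon)+4\rho/\epsilon^2,\,1/\epsilon^2\}$.
With probability at least $1-2\delta$, the following hold for all $\epsilon>0$.
The output $\bar\pi$ is $\epsilon$-optimal if $K\ge N_\epsilon$, and fewer than
$N_\epsilon$ of the policies $\pi^1,\dots,\pi^K$ fail to be $\epsilon$-optimal.
\end{corollary}

The next two remarks compare the statement and its proof with the originals.

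\begin{remark}[Strength of the bound]
Since $\Gamma=\mathcal O(H^4(1+\dF)L_K)$, the regret is
\[
\widetilde{\mathcal O}\Bigl(\min\Bigl\{
\frac{H^4\dF\log(\NF\NB)}{\beta}+H^2\sqrt{\rho K\dF\log(\NF\NB)},\
H^2\sqrt{K\dF\log(\NF\NB)}\Bigr\}\Bigr).
\]
This is Theorem~6.2 of \citet{li2026}, with failure probability $2\delta$ in place
of $5\delta$. The hidden logarithms are the same as theirs. As in their
Appendix~B, $\dF$ and $\log(\NF\NB)$ are read as $1+\dF$ and $\log(e\NF\NB)$ for
degenerate classes.
\end{remark}

\begin{remark}[Where the assumptions enter]
The original proof uses one martingale inequality per stage to count wide
intervals, one per stage to count visits to errors of the reference, and one more
for the total cost. Here the two probabilistic lemmas use neither separation nor
coverage, and they hold for any fixed reference. Assumption~\ref{asm:coverage}
enters only through deterministic statements about a single episode.
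\end{remark}

\subsection{Additional Analysis}

\citet{li2026} also treat a reference that is only within $\tau$ of a separable
one, at an extra cost of order $HK\tau$. Appendices~\ref{app:mis}
and~\ref{app:proof-mis} recover that result by the same method. They are not
needed for Theorem~\ref{thm:main}.

\section{Conclusion}

We gave a short proof of the regret bound for \textsc{O2O-LSVI}. In one episode,
errors of the reference cost at most $\sqrt{\rho U_k}$, and correct values that
fail the test cost at most $4U_k/\beta$. Both terms, and the purely online bound,
are controlled by the one sum $\sum_kU_k$.

\appendix

\section{Misspecified References}\label{app:mis}

The following is Theorem~A.2 of \citet{li2026} with explicit constants. Their
restriction $\tau\le\beta/2$ is not needed.

\begin{theorem}\label{thm:mis}
In the setting of Theorem~\ref{thm:main}, run Algorithm~\ref{alg:main} with a
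fixed function $\tilde Q_\rf$ in place of $Q_\rf$, where
$|\tilde Q_{\rf;h}-Q_{\rf;h}|\le\tau$ for all $h$. With probability at least
$1-2\delta$,
\[
\mathrm{Regret}(K)\le
\min\Bigl\{\frac{8\Gamma}{\beta}+\sqrt{\rho K\Gamma},\ \sqrt{K\Gamma}\Bigr\}
+6HK\tau .
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Notation}

Define the truncated bonus and its second moment by
\[
c_h^k=\min\{2b_h^k,H\},\qquad
U_k=H\;\E^{\pi^k}\sum_{h=1}^Hc_h^k(z_h)^2 .
\]
The expectation is over a fresh trajectory, with the policy and the planning
functions of episode $k$ held fixed. Thus $U_k$ is determined by the first $k-1$
episodes, and $\E^{\pi^k}$ never involves conditioning on a high probability
event.

\subsection{High Probability Events}

\begin{lemma}[Regression]\label{lem:regression}
With probability at least $1-\delta$, the following event $\cE$ holds: for all
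$k$ and $h$,
\[
|\hat f_h^k-\cT_hV_{h+1}^k|\le b_h^k
\qquad\text{and}\qquad
|\check f_h^k-\cT_h\check V_{h+1}^k|\le b_h^k .
\]
\end{lemma}

\begin{lemma}[Sum of second moments]\label{lem:sum}
With probability at least $1-\delta$, $\sum_{k=1}^KU_k\le\Gamma$.
\end{lemma}

\subsection{Supporting Lemmas}

\begin{lemma}[Optimism and pessimism]\label{lem:optimism}
On $\cE$, for all $k$ and $h$:
\begin{enumerate}[label=(\alph*)]
\item $0\le\hat Q_h^k-\cT_hV_{h+1}^k\le c_h^k$ and
$0\le\cT_h\check V_{h+1}^k-\check Q_h^k\le c_h^k$;
\item $\check Q_h^k\le Q_h^\star\le Q_h^k$, and $Q_h^k=Q_h^\star$ wherever the
test passes.
\end{enumerate}
\end{lemma}

\begin{lemma}[One-episode inequality]\label{lem:episode}
On $\cE$, for all $k$,
\[
V_1^\star(s_1)-V_1^{\pi^k}(s_1)\le
\min\Bigl\{\frac{4U_k}{\beta}+\sqrt{\rho U_k},\ \sqrt{U_k}\Bigr\}.
\]
\end{lemma}

\subsection{Detailed Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sample}]
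The events of Lemmas~\ref{lem:regression} and~\ref{lem:sum} hold together with
probability at least $1-2\delta$. On them, let $M$ be any set of $n$ episodes.
Then $\sum_{k\in M}U_k\le\Gamma$, and $\sum_{k\in M}\sqrt{U_k}\le\sqrt{n\Gamma}$
by Cauchy--Schwarz. Summing Lemma~\ref{lem:episode} gives
\[
\sum_{k\in M}\bigl[V_1^\star(s_1)-V_1^{\pi^k}(s_1)\bigr]\le
\min\Bigl\{\frac{4\Gamma}{\beta}+\sqrt{\rho n\Gamma},\ \sqrt{n\Gamma}\Bigr\}.
\]
The theorem is the case $n=K$. For the corollary, note that the right side is at
most $n\epsilon$ when $n\ge N_\epsilon$. Apply this to the set of all episodes,
and to the set of episodes with suboptimality above $\epsilon$.
\end{proof}

\subsection{Detailed Proof of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:regression}]
Fix $k$ and $h$. For $h<H$, the functions $V_{h+1}^k$ and $\check V_{h+1}^k$ are
computed by a fixed rule from the triple
$(\hat f_{h+1}^k,\check f_{h+1}^k,\bar D_{h+1,\kappa}^k)$ of cover elements. For
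$h=H$ they are zero. Hence both lie in a nonrandom set $\mathcal W$ of at most
$2\NF^2\NB$ functions $\mathcal S\to[0,H-h]$.

Fix $V\in\mathcal W$ and $f\in(\cF_h)_\kappa$, and let $g=\cT_hV\in\cF_h$. For
$i<k$ put
\[
Y_i=R_h^i+V(s_{h+1}^i),\qquad \xi_i=Y_i-g(z_h^i),\qquad
\Delta_i=f(z_h^i)-g(z_h^i),
\]
and let $\ell(u)=\sum_{i<k}(u(z_h^i)-Y_i)^2$ be the regression loss. Let
$\cG_{i-1}$ be the history up to and including $z_h^i$. Given $\cG_{i-1}$, the
number $\Delta_i$ is known, and $Y_i\in[0,H]$ has mean $g(z_h^i)$. By
Lemma~\ref{lem:hoeffding}, the variables $Z_i=(2\xi_i\Delta_i-\Delta_i^2/2)/H^2$
satisfy $\E[e^{Z_i}\mid\cG_{i-1}]\le1$. By Lemma~\ref{lem:markov}, with
probability at least $1-e^{-L_k}$,
\begin{equation}\label{eq:loss}
\frac12\sum_{i<k}\Delta_i^2-\bigl(\ell(f)-\ell(g)\bigr)
=H^2\sum_{i<k}Z_i\le H^2L_k .
\end{equation}
A union bound over $k,h,V,f$ costs at most $\sum_k\delta/(4k^2)<\delta$.

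On the resulting event, we may take $(V,f)$ to be $(V_{h+1}^k,\hat f_h^k)$ or
$(\check V_{h+1}^k,\check f_h^k)$. Then $f$ minimizes $\ell$ over a cover that
contains a function within $\kappa$ of $g$, so
$\ell(f)-\ell(g)\le2H\kappa K=2$. By \eqref{eq:loss} and $L_k\ge\log40>5/2$,
\[
H^2+\sum_{i<k}\Delta_i^2\le H^2+4+2H^2L_k\le4H^2L_k\le\alpha_k^2 .
\]
Definition~\ref{def:eluder} and \eqref{eq:bonus} now give
$|f-g|\le\alpha_kD_h^k\le b_h^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
The variable $X_k=H^{-3}\sum_hc_h^k(z_h^k)^2$ lies in $[0,1]$. Its mean given the
first $k-1$ episodes is $m_k=U_k/H^4$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the
conditional mean of $e^{-X_k}$ is at most $1-m_k/2\le e^{-m_k/2}$. So
Lemma~\ref{lem:markov} applies to $Z_k=m_k/2-X_k$, and with probability at least
$1-\delta$,
\[
\sum_kU_k\le2H\sum_{k,h}c_h^k(z_h^k)^2+2H^4\log(1/\delta).
\]
By \eqref{eq:bonus}, $(c_h^k)^2\le8\alpha_K^2\bigl(C(D_h^k)^2+4\kappa^2\bigr)$. By
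\eqref{eq:eluder} and $KH^2\kappa^2\le1$, the first term on the right is
therefore at most $(16CH^2\dF+64)\alpha_K^2$. The second is at most
$H^2\alpha_K^2$. Their sum is at most $\Gamma$.
\end{proof}

In the remaining proofs we fix an episode and drop the index $k$.

\begin{proof}[Proof of Lemma~\ref{lem:optimism}]
(a) On $\cE$, the function $\hat f_h+b_h$ lies above $\cT_hV_{h+1}$, and
$\check f_h-b_h$ lies below $\cT_h\check V_{h+1}$, each by at most $2b_h$. Both
backups take values in $[0,H_h]$. Projection onto this interval thus keeps each
estimate on the same side of its backup, at distance at most $\min\{2b_h,H\}$.
Since $\cT_h\check V_{h+1}\le\cT_hV_{h+1}$ by \eqref{eq:order}, the maximum
defining $\hat Q_h$ equals its second argument.

(b) Suppose that $\check V_{h+1}\le V_{h+1}^\star\le V_{h+1}$, as is the case for
$h=H$. By (a),
\[
\check Q_h\le\cT_h\check V_{h+1}\le Q_h^\star\le\cT_hV_{h+1}\le\hat Q_h .
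\]
Where the test fails, $Q_h=\hat Q_h\ge Q_h^\star$. Where it passes,
$|Q_h^\star-Q_{\rf;h}|\le\beta/2$, so $Q_{\rf;h}=Q_h^\star$ by separation. This
value lies in $[\check Q_h,\hat Q_h]$, so $Q_h=Q_h^\star$. Maximizing over actions
gives $\check V_h\le V_h^\star\le V_h$ and completes the backward induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:episode}]
Let $w_h=\hat Q_h-\check Q_h$ be the width and $e_h=Q_h-\cT_hV_{h+1}$ the Bellman
residual. Inside $\E^\pi$, a function with index $h$ is evaluated at $z_h$.

\emph{The residual.} We claim that
\begin{equation}\label{eq:residual}
e_h\le c_h\qquad\text{and}\qquad e_h\le J_hc_h+\frac2\beta\,c_hw_h .
\end{equation}
The first bound follows from $Q_h\le\hat Q_h$ and Lemma~\ref{lem:optimism}(a). It
implies the second wherever $J_h=1$ or $w_h>\beta/2$. At any other pair, the
interval $[\check Q_h,\hat Q_h]$ contains $Q_h^\star=Q_{\rf;h}$ and has length at
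most $\beta/2$. So the test passes there, and Lemma~\ref{lem:optimism}(b) gives
$e_h=P_h(V_{h+1}^\star-V_{h+1})\le0$.

\emph{The width.} Lemma~\ref{lem:optimism}(a) gives
$w_h\le2c_h+P_h(V_{h+1}-\check V_{h+1})$. Since $\pi$ is greedy for $Q$, we also
have $(V_h-\check V_h)(s)\le w_h(s,\pi_h(s))$. Iterating the two bounds yields
$w_h(z_h)\le2\,\E^\pi[\sum_{j\ge h}c_j\mid z_h]$. Multiply by $c_h(z_h)\ge0$, take
expectations and sum over $h$. With Cauchy--Schwarz in the last step,
\begin{equation}\label{eq:width}
\E^\pi\sum_hc_hw_h\le2\,\E^\pi\sum_{h\le j}c_hc_j
\le2\,\E^\pi\Bigl(\sum_hc_h\Bigr)^2\le2U .
\end{equation}

\emph{The suboptimality.} Cauchy--Schwarz and $\E^\pi\sum_hJ_h\le\rho H$ give
\begin{equation}\label{eq:cs}
\E^\pi\sum_hc_h\le\sqrt U,\qquad \E^\pi\sum_hJ_hc_h\le\sqrt{\rho U}.
\end{equation}
Along the trajectory $Q_h(z_h)=V_h(s_h)$, so the residuals telescope:
\begin{equation}\label{eq:telescope}
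\E^\pi\sum_he_h=\E^\pi\sum_h\bigl[V_h(s_h)-V_{h+1}(s_{h+1})-r_h(z_h)\bigr]
=V_1(s_1)-V_1^\pi(s_1).
\end{equation}
By Lemma~\ref{lem:optimism}(b), the right side is at least
$V_1^\star(s_1)-V_1^\pi(s_1)$. By \eqref{eq:residual}--\eqref{eq:cs}, the left
side is at most $\sqrt U$, and also at most $\sqrt{\rho U}+4U/\beta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mis}}\label{app:proof-mis}

The test and the projection now use $\tilde Q_\rf$, while $J_h$ still refers to
$Q_\rf$. Lemmas~\ref{lem:regression}, \ref{lem:sum} and~\ref{lem:optimism}(a), the
bound $e_h\le c_h$, and \eqref{eq:width}--\eqref{eq:telescope} hold whichever
fixed reference the algorithm is given. We show that on $\cE$, in every episode,
\begin{equation}\label{eq:mis}
V_1\ge V_1^\star-4H\tau,\qquad\text{and}\qquad
e_h\le2\tau\ \text{ wherever $J_h=0$ and $w_h\le\beta/4$}.
\end{equation}
Together with $e_h\le c_h$, this gives $e_h\le J_hc_h+4c_hw_h/\beta+2\tau$
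everywhere. By \eqref{eq:width}--\eqref{eq:telescope}, the suboptimality of the
episode is then at most $\min\{8U/\beta+\sqrt{\rho U},\sqrt U\}+6H\tau$, and the
theorem follows by summing as before. To prove \eqref{eq:mis} we split at
$\tau=\beta/8$, as \citet{li2026} do.

\emph{Case $\tau>\beta/8$.} Where the test passes,
$\tilde Q_{\rf;h}\ge\hat Q_h-\beta/2$. Hence
$Q_h\ge\hat Q_h-\beta/2\ge\cT_hV_{h+1}-4\tau$ everywhere, and backward induction
gives $V_h\ge V_h^\star-4H_h\tau$. Also
$\cT_hV_{h+1}\ge\cT_h\check V_{h+1}\ge\check Q_h$, so $e_h\le w_h$. This is less
than $2\tau$ when $w_h\le\beta/4$.

\emph{Case $\tau\le\beta/8$.} Suppose that
$\check V_{h+1}\le V_{h+1}^\star\le V_{h+1}+\tau$, as is the case for $h=H$. By
Lemma~\ref{lem:optimism}(a),
\begin{equation}\label{eq:approx}
\check Q_h\le Q_h^\star\le\cT_hV_{h+1}+\tau\le\hat Q_h+\tau .
\end{equation}
Where the test fails, $Q_h=\hat Q_h\ge Q_h^\star-\tau$. Where it passes,
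$|Q_h^\star-Q_{\rf;h}|\le\beta/2+2\tau<\beta$, so separation gives
$|\tilde Q_{\rf;h}-Q_h^\star|\le\tau$. By \eqref{eq:approx}, the projection
$Q_h=\min\{\hat Q_h,\max\{\check Q_h,\tilde Q_{\rf;h}\}\}$ is then within $\tau$
of $Q_h^\star$ as well, and $e_h\le2\tau$. Maximizing over actions gives
$\check V_h\le V_h^\star\le V_h+\tau$, which completes the induction and proves
the first part of \eqref{eq:mis}. Finally, let $J_h=0$ and $w_h\le\beta/4$. By
\eqref{eq:approx}, $\tilde Q_{\rf;h}$ is within $2\tau\le\beta/4$ of the interval
$[\check Q_h,\hat Q_h]$. So the test passes, and $e_h\le2\tau$. \qed

\section{Technical Lemmas}

\begin{lemma}[Hoeffding's lemma; \citealp{hoeffding1963}]\label{lem:hoeffding}
If $Y\in[0,H]$ almost surely, then $\E e^{t(Y-\E Y)}\le e^{t^2H^2/8}$ for every
real $t$.
\end{lemma}

\begin{lemma}[Exponential Markov inequality]\label{lem:markov}
Let $Z_1,\dots,Z_n$ be adapted to a filtration $(\cG_i)$, with
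$\E[e^{Z_i}\mid\cG_{i-1}]\le1$ for all $i$. Then $\Pr(\sum_iZ_i>t)\le e^{-t}$ for
every $t$.
\end{lemma}

\begin{proof}
The tower property gives $\E e^{\sum_iZ_i}\le1$. Apply Markov's inequality.
\end{proof}

\section{Limitations}

We simplify the analysis and do not improve the rates. The assumptions are those
of \citet{li2026}, including completeness for all bounded value functions and
knowledge of $\beta$. Their minimax lower bound (Theorem~4.1 there) is an
independent result, which we neither use nor reprove.

\end{document}
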